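# Note on the Kantorovich Robustness Inequality and the Optimal Exponent of Normal Approximation for Plug-In Estimators

Claude

*Autonomous unpublished manuscript*

Gordienko, Novikov, and Ruiz de Chávez proved a robustness inequality, uniform in the sample size, for the sample mean at smooth distributions in $\mathbb R^k$. We study how far an estimator obeying this inequality can be from a sample mean. Suppose that a real plug-in estimator satisfies it at a distribution with finite sixth moment. We show that its normalized error is then within $O(n^{-a})$ of a normalized sum of centered i.i.d. variables, and of a centered normal law, for every $a<1/\max\{k,2\}$. No smoothness of the functional is assumed. The exponent is optimal. For $k\ge2$ we construct a translation equivariant location estimator that satisfies the inequality at every bounded density at which the mean does, while its normalized error stays at Kantorovich distance at least $n^{-1/k}$ from all centered laws for $n\ge4$.

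## 1. Introduction

The following strengthening of Hampel's qualitative robustness [1] was studied by Gordienko, Novikov, and Ruiz de Chávez [2]. Let $T$ be a functional of distributions on $\mathbb R^k$, let $P_n$ be the empirical distribution of $n$ observations from $P$, and put
$$R_n(P):=\sqrt n\,\bigl(T(P_n)-T(P)\bigr).$$
One asks that, at a given distribution $\mathcal L$ and for all $P$ with finite second moment,
$$\sup_{n\ge1}\ l\bigl(R_n(P),R_n(\mathcal L)\bigr)\le c\,\mu(\mathcal L,P).\tag{1}$$
Here $l$ is the Kantorovich metric, and $\mu$ combines $l$ with the Zolotarev metric of order 2. It is shown in [2] that (1) holds for the mean at smooth $\mathcal L$ and fails for the median at the normal law. We ask what (1) requires of other estimators.

Several converse results are known for related properties. For consistent plug-in estimators, qualitative robustness implies continuity of the functional [1, 3]. Under additional convergence assumptions, regular estimability implies differentiability [4] (see also [5]). For directionally differentiable functions of an asymptotically Gaussian estimator, the bootstrap is consistent only if the derivative is linear [6, 7]. These results give no rates. The Berry–Esseen bounds for nonlinear statistics in [8, 9] do give rates, but take the size of the nonlinear part as an input. We know of no earlier result that derives a rate from robustness alone.

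We answer the question in two parts.

(i) If $\mathcal L$ has a finite sixth moment and a real functional satisfies (1), then $R_n(\mathcal L)$ is asymptotically linear and normal, with error $O(n^{-a})$ for every $a<1/\max\{k,2\}$.

(ii) No larger exponent is possible at any $\mathcal L$ with a bounded density at which the mean satisfies (1). In particular, for $k\ge3$ an estimator can obey the same inequality as the sample mean and still miss its rate $n^{-1/2}$.

The main difficulty in (i) is the bias. A shift depending only on $n$ cancels in (1), so the inequality appears to say nothing about it. We show that, for plug-in estimators, it nevertheless forces the bias to be close to a polynomial in $1/n$ on each dyadic range of sample sizes.

Both parts concern plug-in estimators centered at $T(P)$. As in [2], inequality (1) is required for all $P$ with finite second moment, and discrete $P$ are essential in the proof of (i).

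## 2. Basic Definitions

Let $\mathcal P_2$ be the set of distributions on $\mathbb R^k$ with finite second moment. A *functional* is a Borel map from $\mathcal P_2$ to a Euclidean space. We fix $\mathcal L\in\mathcal P_2$, and $X,X_1,X_2,\dots$ are i.i.d. with distribution $\mathcal L$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$-norm.

The Kantorovich distance $l(X,Y)$ is the supremum of $|E\phi(X)-E\phi(Y)|$ over bounded 1-Lipschitz functions $\phi$. Boundedness can be dropped when the first moments are finite. The Zolotarev distance $\zeta_2(X,Y)$ is the same supremum over functions with 1-Lipschitz gradient. For $Y\sim P$,
$$\mu(\mathcal L,P):=\max\Bigl\{2\,l(X,Y),\ \inf_{b\in\mathbb R^k}\zeta_2(X,Y+b)\Bigr\}.$$
The $\ell_1$-norm is used in [2], which changes only the constants.

*Definition 1.* A functional $T$ is *Lipschitz robust at* $\mathcal L$ if (1) holds with some $c<\infty$ for all $P\in\mathcal P_2$.

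*Remark 2.* This is inequality (19) of [2], with the shift $\gamma=T(\mathcal L)-T(P)$. By [2, Theorem 5], the mean is Lipschitz robust at $\mathcal L$ under the following conditions:

- $X$ has a density and a positive definite covariance matrix, and $E|X|^{k+2}<\infty$.
- For some $s$, the density $f_s$ of $X_1+\dots+X_s$ is bounded and has a bounded integrable gradient.
- For some $\alpha>0$, $\int_{|x|>\alpha n}|\nabla f_s|\,dx=O(n^{-1/2})$.

All nondegenerate normal laws satisfy these conditions.

Below, $C$ and the constants in $O(\cdot)$ may depend on $\mathcal L$, $T$, and fixed exponents. They never depend on sample sizes or on the perturbed distribution.

## 3. Lipschitz Robustness and Main Results

### 3.1. The Rate Implied by Robustness

**Assumption 3.** $E|X|^6<\infty$, and $T$ is a real functional that is Lipschitz robust at $\mathcal L$.

Put $\kappa:=1/k$ if $k\ge3$. If $k\le2$, let $\kappa$ be any fixed number in $(0,1/2)$. Thus $\kappa<1/2$ in all cases. Let $Z$ be standard normal, and write $R_n:=R_n(\mathcal L)$.

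**Theorem 4.** *Under Assumption 3 there is a function $\psi$ with $E\psi(X)=0$ and $\sigma^2:=E\psi(X)^2<\infty$ such that*
$$\Bigl\|R_n-ER_n-\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)\Bigr\|_2\le Cn^{-\kappa},\tag{2}$$
$$l(R_n-ER_n,\ \sigma Z)\le Cn^{-\kappa},\tag{3}$$
*and, for every $\varepsilon>0$,*
$$|ER_n|\le C_\varepsilon\, n^{-\kappa+\varepsilon}.\tag{4}$$
*Consequently, for every $a<1/\max\{k,2\}$,*
$$\Bigl\|R_n-\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)\Bigr\|_2+l(R_n,\sigma Z)=O(n^{-a}).\tag{5}$$

The proof is given in the Appendix.

### 3.2. A Robust Location Estimator with the Slowest Exponent

*Example 5.* Let $k\ge2$, $\theta:=1/2+1/k$, and $\mathbf e:=(1,0,\dots,0)$. Define
$$G(P):=\sup_{0\le\lambda\le1/4}\Bigl[\,2\int\min\{P(\{x\}),\lambda\}^{\theta}\,P(dx)-\lambda^\theta\Bigr],\qquad T(P):=\int x\,P(dx)+G(P)\,\mathbf e.\tag{6}$$
The quantity $G(P)\in[0,1]$ measures the size of the atoms in the lighter half of $P$. It is Borel, because $(P,x)\mapsto P(\{x\})$ is upper semicontinuous and rational $\lambda$ suffice. The functional $T$ is translation equivariant and equals the mean at every nonatomic distribution.

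**Theorem 6.** *Let $k\ge2$, let $\mathcal L$ have a bounded density, and suppose that the mean is Lipschitz robust at $\mathcal L$. Then the functional $T$ in (6) is Lipschitz robust at $\mathcal L$. For $n\ge4$, almost surely,*
$$R_n(\mathcal L)=\frac1{\sqrt n}\sum_{i=1}^n(X_i-EX)+n^{-1/k}\mathbf e.\tag{7}$$
*Hence both $R_n(\mathcal L)$ and its first coordinate are at Kantorovich distance at least $n^{-1/k}$ from every centered law.*

*Proof.* We use the following property of $G$.

$(*)$ If the atoms of $P$ of mass greater than $s$ have total mass at most $1/2$, then the supremum in (6) can be restricted to $\lambda\le\min\{s,1/4\}$, and $G(P)\le s^\theta$.

Indeed, passing from $s$ to $\lambda>s$ increases the first term in the bracket by at most $\lambda^\theta-s^\theta$. Moreover, the bracket never exceeds $\lambda^\theta$.

Put $g_n:=\min\{1/n,1/4\}^\theta$. All atoms of $P_n$ have mass at least $1/n$. Therefore $G(P_n)=g_n$ if $n\le4$, and by $(*)$ also if at least half of the observations are untied. This proves (7).

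Let $\delta:=l(\mathcal L,P)>0$. Since $G(\mathcal L_n)-G(\mathcal L)=g_n$ is deterministic and the mean satisfies (1), it remains to show that
$$\sqrt n\,E\,|G(P_n)-G(P)-g_n|\le C\delta.\tag{8}$$

Let $A$ be a set of at most $j$ points. The test function $(1-\operatorname{dist}(x,A)/\rho)^+$ gives $P(A)\le Cj\rho^k+\delta/\rho$. Taking $\rho=(\delta/j)^{1/(k+1)}$, we obtain
$$P(A)\le C_0\,(j\delta^k)^{1/(k+1)}.\tag{9}$$
Call a point *heavy* if its $P$-mass exceeds $s_0:=C_1\delta^k$. There are at most $1/s_0$ heavy points. By (9), they have total mass at most $1/8$ if $C_1$ is large enough. Fix $c_1\in(0,1)$ with $C_0c_1^{1/(k+1)}\le2^{-8}$.

*Case 1: $n\delta^k\le c_1$.* By $(*)$,
$$\sqrt n\,G(P)\le C\sqrt n\,\delta^{k/2+1}\le C\delta .$$
If $G(P_n)\ne g_n$, then $n>4$ and more than half of the observations are tied. In that event at least $j:=\lfloor n/4\rfloor+1\ge2$ observations repeat an earlier one. Given the past, a repetition has probability at most $q:=C_0(n\delta^k)^{1/(k+1)}\le2^{-8}$. Since $2/(k+1)\ge1/k$, we have $q^2\le Cn^{1/k}\delta$. Thus
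$$\Pr\{G(P_n)\neq g_n\}\le2^nq^{j}\le C\,2^{-n}n^{1/k}\delta,$$
and (8) follows.

*Case 2: $n\delta^k>c_1$.* Now $\sqrt n\,g_n\le n^{-1/k}\le C\delta$. Put $s:=8(s_0+1/n)\le C\delta^k$. It suffices to prove
$$E\,|G(P_n)-G(P)|\le Cs^{1/k}n^{-1/2}.\tag{10}$$
Note that $1/n\le n^{-\theta}\le s^{1/k}n^{-1/2}$.

Write $p_x:=P(\{x\})$ and $\hat p_x:=P_n(\{x\})$. The variable $V:=\sum_x(2\hat p_x-s)^+$ dominates the total mass of the atoms of $P_n$ larger than $s$. We bound $(2t-s)^+$ by $2t$ at heavy points and by $t^2/s$ elsewhere. This gives
$$EV\le\frac14+\frac{s_0+1/n}{s}=\frac38 .$$
Changing one observation changes $V$ by at most $2/n$. By the Efron–Stein inequality [10], $\operatorname{Var}V\le C/n$. So the event $V>1/2$ contributes at most $C/n$ to (10).

Outside this event, $(*)$ applies to both $P$ and $P_n$, and
$$|G(P_n)-G(P)|\le2\sum_x\ \sup_{\lambda\le s}|\phi_\lambda(\hat p_x)-\phi_\lambda(p_x)|,\qquad \phi_\lambda(t):=t\min\{t,\lambda\}^\theta .$$
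For $\lambda\le s$ we have $0\le\phi_\lambda'(t)\le2\min\{t,s\}^\theta$ almost everywhere. We split the sum into three parts.

- If $p_x\ge s$, the summand has mean at most $2s^\theta\sqrt{p_x/n}\le2p_xs^{1/k}n^{-1/2}$.
- If $1/n\le p_x<s$, we use $\max\{p_x,\hat p_x\}^\theta\le p_x^\theta(1+|\hat p_x-p_x|/p_x)$. The summand has mean at most $2p_x^\theta(\sqrt{p_x/n}+1/n)\le4p_xs^{1/k}n^{-1/2}$.
- The points with $p_x<1/n$, including those with $p_x=0$, contribute at most $\sum(\hat p_x^{1+\theta}+p_x^{1+\theta})$. Let $Y_1$ be the first observation. By Jensen's inequality, the mean of this sum is at most
$$E[\hat p_{Y_1}^{\,\theta};\,p_{Y_1}<1/n]+n^{-\theta}\le(2/n)^\theta+n^{-\theta}.$$

Summation gives (10). $\square$

*Example 7.* Let $k=1$, let $\mathcal L$ be nondegenerate, and suppose that the mean is Lipschitz robust at $\mathcal L$. Put $b(P):=\int x\,dP-EX$ and $T(P):=g(b(P))$, where $g(x):=x+1-\cos x$. If $S$ is the normalized error of the sample mean, then
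$$R_n(P)=\sqrt n\,\bigl(g(b+S/\sqrt n)-g(b)\bigr).$$
This expression is 2-Lipschitz in $S$ and $|S|$-Lipschitz in $b$. Since $|b(P)|\le l(\mathcal L,P)$, and $E|S|$ is bounded in $n$ under $\mathcal L$, inequality (1) holds. The central limit theorem and Fatou's lemma give $\liminf\sqrt n\,ER_n(\mathcal L)\ge\operatorname{Var}(X)/2>0$.

Theorems 4 and 6 and Example 7 together determine the exponent.

**Corollary 8.** *Let $\mathcal L$ have a bounded density and a finite sixth moment, and let the mean be Lipschitz robust at $\mathcal L$. Consider the numbers $a$ such that every real functional that is Lipschitz robust at $\mathcal L$ satisfies $l(R_n,\sigma Z)=O(n^{-a})$ for some $\sigma\ge0$. Their supremum equals $1/\max\{k,2\}$.*

*Remark 9.* For such $\mathcal L$ and $k\ge2$, the estimator "sample mean plus $n^{-1/2-1/k}\mathbf e$", defined on untied samples of size $n\ge4$, extends to a Lipschitz robust functional. By (4), no such extension exists if $1/k$ is replaced by a smaller number.

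Our lower bounds come from the bias. We do not determine whether the centered bounds (2) and (3) are optimal, or whether the factor $n^\varepsilon$ in (4) can be removed when $k\ge3$.

## Appendix

### A. The Proofs

Assumption 3 is in force throughout. It is convenient to replace $\mu$ by the convex function
$$D(P):=\sup\Bigl\{\Bigl|\int f\,d(P-\mathcal L)\Bigr|:\ f\in C^1,\ |\nabla f(x)|\le1+|x|\Bigr\}.$$
For a finite probability vector $w$, put $Q_w:=\sum_iw_i\delta_{X_i}$.

**Lemma A.1.** *For all $P\in\mathcal P_2$ and all $w$,*
$$\mu(\mathcal L,P)\le CD(P),\qquad \|D(Q_w)\|_3\le C|w|^{2\kappa}.$$

*Proof.* Clearly $l(\mathcal L,P)\le D:=D(P)$. Let $Y\sim P$ and $b:=EX-EY$, so that $|b|\le D$. The vectors $X$ and $Y+b$ have equal means. In computing $\zeta_2(X,Y+b)$ we may therefore assume $\nabla\phi(0)=0$, and then $|\nabla\phi(x)|\le|x|$. It follows that
$$\zeta_2(X,Y+b)\le D+|b|\,(E|Y|+|b|).$$
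If $D\le1$, the last term is at most $CD$. If $D>1$, it is at most $C(1+E|Y|^2)\le CD$. This proves the first inequality.

Put $\Phi(x):=(1+|x|)x$. Then $|\Phi(x)-\Phi(y)|\ge(1+\frac12(|x|+|y|))|x-y|$. Hence $D(\mathcal L_n)\le2\xi_n$, where $\xi_n$ is the Kantorovich distance between the law of $\Phi(X)$ and its empirical version.

For a law on $\mathbb R^k$ with finite third moment, [11, Theorem 1] bounds the expected empirical Kantorovich distance by $Cn^{-1/2}$ if $k=1$, by $Cn^{-1/2}\log(1+n)$ if $k=2$, and by $Cn^{-1/k}$ if $k\ge3$. Thus $E\xi_n\le Cn^{-\kappa}$. Replacing $X_i$ by $X_i'$ changes $\xi_n$ by at most $|\Phi(X_i)-\Phi(X_i')|/n$. So the martingale differences of $\xi_n$ have $L^3$-norm at most $C/n$, and Burkholder's inequality gives $\|\xi_n-E\xi_n\|_3\le Cn^{-1/2}$. Therefore $\|D(\mathcal L_n)\|_3\le Cn^{-\kappa}$.

For general $w$, arrange $w_1\ge w_2\ge\cdots$ and append zeros. Then $Q_w=\sum_ii(w_i-w_{i+1})\mathcal L_i$ is a convex combination. For every integer $K\ge1$,
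$$\|D(Q_w)\|_3\le C\sum_ii^{1-\kappa}(w_i-w_{i+1})\le C\sum_iw_ii^{-\kappa}\le C\bigl(|w|K^{1/2-\kappa}+K^{-\kappa}\bigr).$$
Take $K=\lceil|w|^{-2}\rceil$. $\square$

Since $R_m(\delta_0)=0$, inequality (1) gives $E|R_m(\mathcal L)|\le C$, and then $E|R_m(P)|\le C(1+D(P))$. Define
$$\beta_m:=ET(\mathcal L_m)-T(\mathcal L),\qquad e_m(P):=T(P)+\beta_m-ET(P_m).$$
Comparing expectations in (1), we obtain
$$|\beta_m|\le Cm^{-1/2},\qquad |e_m(P)|\le Cm^{-1/2}D(P).\tag{A.1}$$
Put $t(x):=T(\delta_x)$. With $P=(\mathcal L+\delta_x)/2$ we also get
$$|t(x)-Et(X)|\le2\int|t-T(P)|\,dP=2E|R_1(P)|\le C(1+|x|^2).$$
In particular, $t\in L^3(\mathcal L)$.

The next lemma is a form of the classical fact that averaging over subsamples damps the higher terms of the Hoeffding decomposition [10, 12]. See [13] for this effect in bagging.

**Lemma A.2.** *Let $w$ be an exchangeable random probability vector of length $n$, independent of $\mathbf X=(X_1,\dots,X_n)$, with at most $m\le n$ nonzero entries. Let $W\in L^3$ be a function of $Q_w$. Then*
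$$E[W\mid\mathbf X]=EW+\frac1n\sum_{i=1}^nh(X_i)+U,$$
*where $h(X)$ and $U$ are centered, $\|U\|_2\le(m/n)\|W\|_2$, and $\|h\|_3\le2m^{2/3}\|W\|_3$.*

*Proof.* For fixed $w$, let $W=\sum_AW_{w,A}$ be the orthogonal Hoeffding decomposition in $\mathbf X$. The term $W_{w,A}$ vanishes unless $A\subset\operatorname{supp}w$. For $|A|\ge2$, this inclusion has probability at most $(m/n)^2$. By the Cauchy–Schwarz inequality,
$$\|E_wW_{w,A}\|_2^2\le(m/n)^2E_w\|W_{w,A}\|_2^2 .$$
Summing over $|A|\ge2$ gives the bound on $U$.

By symmetry, $E_wW_{w,\{i\}}=h(X_i)/n$ with the same $h$ for all $i$. For fixed $w$, the map $W\mapsto(W_{w,\{i\}})_i$ from $L^p$ to $\ell^p(L^p)$ has norm at most 1 for $p=2$ and at most 2 for $p=\infty$. By the Riesz–Thorin theorem, its norm is at most 2 for $p=3$. Hölder's inequality now gives
$$\|h\|_3\le E_w\sum_i\|W_{w,\{i\}}\|_3\le2m^{2/3}\|W\|_3.\qquad\square$$

*Proof of (2) and (3).* Let $m_j:=\lfloor2^{-j}n\rfloor$ for $0\le j\le J$, where $m_J=1$. Start from $w^0:=(1/n,\dots,1/n)$. Let $w^{j+1}$ be the vector of relative frequencies of $m_{j+1}$ draws from $w^j$, made independently of $\mathbf X$.

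Given $w^j$, the difference $w^{j+1}-w^j$ is an average of $m_{j+1}$ independent centered vectors of length at most $\sqrt2$. Its length thus has $L^4$-norm at most $Cm_{j+1}^{-1/2}$. Summing a geometric series, we get $\||w^j|\|_4\le Cm_j^{-1/2}$. By (A.1) and Lemma A.1, the variables $W_j:=e_{m_{j+1}}(Q_{w^j})$ satisfy
$$\|W_j\|_3\le Cm_j^{-1/2-\kappa}.$$

The definition of $e_m$ telescopes to
$$T(\mathcal L_n)=\frac1n\sum_{i=1}^nt(X_i)-\sum_{j=1}^J\beta_{m_j}+\sum_{j=0}^{J-1}E[W_j\mid\mathbf X].$$
Applying Lemma A.2 to each $W_j$, we obtain
$$T(\mathcal L_n)=T(\mathcal L)+\beta_n+\frac1n\sum_{i=1}^n\psi_n(X_i)+U_n,\tag{A.2}$$
where $\psi_n(X)$ and $U_n$ are centered. Since $\kappa<1/2$,
$$\|U_n\|_2\le\frac Cn\sum_jm_j^{1/2-\kappa}\le Cn^{-1/2-\kappa},\qquad\|\psi_n\|_3\le C+C\sum_jm_j^{1/6-\kappa}\le Cn^{1/6-\kappa/3}.\tag{A.3}$$

We next compare $\psi_m$ and $\psi_n$ for $n\le m\le2n$. Let $h\ge-1$ be centered under $\mathcal L$ with $\|h\|_2\le1$, and put $P:=(1+n^{-1/2}h)\mathcal L$. By the Cauchy–Schwarz inequality, $P\in\mathcal P_2$ and $D(P)\le Cn^{-1/2}$. The density of $P^{\otimes m}$ with respect to $\mathcal L^{\otimes m}$ has second moment at most $(1+1/n)^m\le e^2$.

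Integrate (A.2), for sample size $m$, against $P^{\otimes m}$. By (A.1) and (A.3),
$$\int\psi_mh\,d\mathcal L=\sqrt n\,\bigl(T(P)-T(\mathcal L)\bigr)+O(n^{-\kappa}),$$
uniformly in $h$ and $m$. Hence $|\int(\psi_m-\psi_n)h\,d\mathcal L|\le Cn^{-\kappa}$.

Every centered $f$ with $\|f\|_2\le1$ is the difference of two such functions $h$, namely $f^+-Ef^+$ and $f^--Ef^-$. Therefore $\|\psi_m-\psi_n\|_2\le Cn^{-\kappa}$. Summing over dyadic ranges, we find a centered $\psi$ with $\|\psi_n-\psi\|_2\le Cn^{-\kappa}$. Together with (A.2), this proves (2).

If $\sigma=0$, then (3) follows from (2). Otherwise, put $\sigma_n:=\|\psi_n\|_2=\sigma+O(n^{-\kappa})$. The mean central limit theorem [14] states that
$$l\Bigl(n^{-1/2}\sum_{i=1}^n\psi_n(X_i),\ \sigma_nZ\Bigr)\le\frac{\|\psi_n\|_3^3}{\sigma_n^2\sqrt n}.$$
By (A.3), the right-hand side is $O(n^{-\kappa})$, which proves (3). $\square$

To prove (4), we average out the positions of the atoms. Put
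$$F(w):=ET(Q_w)-T(\mathcal L)=E\,e_1(Q_w).$$
Then $|F|\le C$, and $F(w)$ depends only on the multiset of nonzero entries of $w$. Let $w^{(m)}$ be the vector of relative frequencies of $m$ draws from $w$, and put $F_m(w):=EF(w^{(m)})$. By (A.1) and Lemma A.1,
$$|F_m(w)-F(w)-\beta_m|\le Cm^{-1/2}(\max_iw_i)^\kappa.\tag{A.4}$$
In particular, $F$ is continuous on each simplex, as a uniform limit of polynomials.

Fix $\varepsilon\in(0,1/4)$ and an integer $r\ge3/\varepsilon$. From now on $n$ is sufficiently large, and
$$N:=\lfloor n^{1-\varepsilon}\rfloor,\qquad\eta_n:=n^{-1/2-\kappa+3\varepsilon}\ge1/n.$$

We first show that only finitely many power sums of $w$ matter. The idea that matching moments makes the tie patterns of two samples indistinguishable comes from the testing of symmetric properties [15, 16].

**Lemma A.3.** *Let $v$ and $w$ be probability vectors with entries at most $2/N$, and suppose that $\sum_iv_i^s=\sum_iw_i^s$ for $1\le s\le r$. Then $|F(v)-F(w)|\le C\eta_n$.*

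*Proof.* Make $K$ draws from $w$, where $K$ is Poisson with mean $M:=n^{1-2\varepsilon}$. The *fingerprint* of the sample is the sequence whose $j$th entry, $j\ge1$, counts the indices drawn exactly $j$ times.

We work in the commutative convolution algebra of complex measures on finitely supported sequences of nonnegative integers, with the total variation norm. Let $I_0$ be its unit, and let $I_j$ be the point mass at the $j$th unit sequence. The numbers of draws of the different indices are independent Poisson variables. So the law of the fingerprint is $\prod_i\Gamma(Mw_i)$, where
$$\Gamma(z):=e^{-z}\sum_{j\ge0}\frac{z^j}{j!}I_j .$$
For complex $|z|\le1/8$, we have $\|\Gamma(z)-I_0\|\le e^{2|z|}-1<1/2$. Hence $\log\Gamma(z)=\sum_{s\ge1}z^s\Lambda_s$ is analytic with norm at most 1, and $\|\Lambda_s\|\le8^s$. The law of the fingerprint is therefore
$$\exp\Bigl(\sum_{s\ge1}M^s\Lambda_s\sum_iw_i^s\Bigr).$$
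The corresponding law for $v$ is this probability measure convolved with $\exp\Lambda$, where
$$\|\Lambda\|\le2\sum_{s>r}(8M)^s(2/N)^{s-1}\le Cn^{1-\varepsilon r}\le Cn^{-2}.$$
So the two laws differ by $O(n^{-2})$ in total variation.

The statistic equal to $F(w^{(K)})-\beta_K$ for $K\ge1$, and to 0 for $K=0$, is a bounded function of the fingerprint. By (A.4), its mean is
$$F(w)+O\bigl(e^{-M}+M^{-1/2}N^{-\kappa}\bigr)=F(w)+O(\eta_n).$$
The same holds for $v$, and the lemma follows. $\square$

Fix $x^0\in\mathbb R^r$ with distinct positive coordinates of sum 1. In the hyperplane $\sum_ax_a=1$, take a closed ball $B$ centered at $x^0$ such that all points of the concentric ball $3B$ have positive coordinates. For $x\in3B$, let $w(x)$ be the probability vector in which each of $x_1/N,\dots,x_r/N$ occurs $N$ times.

The proof of the next lemma follows Bernstein's dyadic method for inverse approximation theorems (compare [17]).

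**Lemma A.4.** *For $x,x'\in B$,*
$$|F(w(x))-F(w(x'))|\le C\eta_n+Cn^{-\kappa+2\varepsilon}|x-x'|.$$

*Proof.* Write $F_m(w(x))$ as a sum over all sequences of $m$ draws. It is a polynomial in $x$. For complex $x=\xi+i\zeta$ with $\xi\in3B$,
$$|F_m(w(x))|\le C\Bigl(\sum_a|x_a|\Bigr)^m\le Ce^{Cm|\zeta|^2}.$$
Cauchy's estimate on discs of radius proportional to $m^{-1/2}$ shows that its directional derivatives of order $r+1$ along the hyperplane are $O(m^{(r+1)/2})$ on $2B$.

For $m\le n$, put
$$\Delta_m(x):=F_{2m}(w(x))-F_m(w(x))-\beta_{2m}+\beta_m .$$
By (A.4), $|\Delta_m|\le Cm^{-1/2}N^{-\kappa}$ on $2B$. Taylor's formula and the equivalence of norms on polynomials of degree at most $r$ give
$$|g'(0)|\le C\Bigl(\tau^{-1}\max_{[0,\tau]}|g|+\tau^r\max_{[0,\tau]}|g^{(r+1)}|\Bigr)$$
for every smooth $g$. We apply this to $\Delta_m$ along segments of length $\tau=m^{-1/2}n^{-\varepsilon}$ starting in $B$. It follows that $\Delta_m$ is Lipschitz on $B$ with constant
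$$C\bigl(n^\varepsilon N^{-\kappa}+m^{1/2}n^{-\varepsilon r}\bigr)\le Cn^{-\kappa+3\varepsilon/2}.$$

The function $F_1$ is constant. Let $m^*$ be the power of two in $(n,2n]$. Summing over the $O(\log n)$ values $m=1,2,4,\dots,m^*/2$, we see that $F_{m^*}(w(\cdot))$ has Lipschitz constant at most $Cn^{-\kappa+2\varepsilon}$ on $B$. Now apply (A.4) with $m=m^*$. $\square$

**Lemma A.5.** *There are real numbers $a_1(n),\dots,a_r(n)$ such that*
$$\Bigl|\beta_m-\sum_{s=1}^ra_s(n)\,m^{-s}\Bigr|\le C\eta_n,\qquad n\le m\le4n.$$

*Proof.* Put $y_s:=\sum_ax_a^s$, so that $y_1=1$, and let $y:=(y_2,\dots,y_r)$. By the Vandermonde determinant, $x\mapsto y$ is a local diffeomorphism from the hyperplane at $x^0$. Let $y^0$ be the image of $x^0$. Choose $\rho>0$, independent of $n$, so that the inverse $x(y)$ is Lipschitz and takes values in $B$ on
$$B':=\{y:|y-y^0|\le4\rho\}.$$
Put $f(y):=F(w(x(y)))$ for $y\in B'$.

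Let $S(s,j)$ be the Stirling numbers of the second kind. Define affine maps $A_u$ of $\mathbb R^{r-1}$ by
$$(A_uy)_s:=\sum_{j=1}^sS(s,j)\,u^{s-j}y_j,\qquad2\le s\le r .$$
Their linear parts are triangular with unit diagonal, and $A_0$ is the identity. We show that resampling acts on $y$ approximately as $A_u$.

Let $|y-y^0|\le\rho$ and $n\le m\le4n$. Put $u:=N/m$, $w:=w(x(y))$, and $v:=w^{(m)}$. The factorial moments of the binomial law give
$$E\Bigl[N^{s-1}\sum_iv_i^s\Bigr]=\sum_{j=1}^sS(s,j)\,u^{s-j}y_j\,\frac{m(m-1)\cdots(m-j+1)}{m^j}=(A_uy)_s+O(1/n).$$
By Chernoff's bound, the event $\Omega:=\{\max_iv_i\le2/N\}$ fails with probability at most $rN\exp(-n^\varepsilon/3)$. Put
$$Y_s:=\frac1N\sum_i\min\{Nv_i,2\}^s,\qquad Y:=(Y_2,\dots,Y_r).$$
Then $EY=A_uy+O(1/n)$. Changing one draw changes $Y$ by $O(1/m)$, so the Efron–Stein inequality gives
$$E|Y-A_uy|^2\le C/n.\tag{A.5}$$
For large $n$ we have $|A_uy-y|\le\rho$. Hence $\Omega\cap\{Y\in B'\}$ has probability $1-O(1/n)$.

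On this event, $v$ and $w(x(Y))$ satisfy the hypotheses of Lemma A.3. By Lemmas A.3 and A.4,
$$|F(v)-f(A_uy)|\le C\eta_n+Cn^{-\kappa+2\varepsilon}|Y-A_uy|.$$
Taking expectations, and using (A.5) and the boundedness of $F$, we get $F_m(w)=f(A_uy)+O(\eta_n)$. Comparison with (A.4) yields
$$\beta_m=f(A_{N/m}\,y)-f(y)+O(\eta_n),\qquad|y-y^0|\le\rho.\tag{A.6}$$

The left-hand side of (A.6) does not depend on $y$, so we may average over $y$. Fix a smooth probability density $\pi$ supported in $|y-y^0|<\rho$. For $u$ in a fixed neighborhood of zero, put
$$H(u):=\int\bigl(f(A_uy)-f(y)\bigr)\pi(y)\,dy=\int_{B'}f(y)\bigl(\pi(A_u^{-1}y)-\pi(y)\bigr)dy .$$
Then $H(0)=0$. Since $|f|\le C$, the last expression shows that $H$ is smooth and $|H^{(r+1)}|\le C$, uniformly in $n$. By (A.6), $\beta_m=H(N/m)+O(\eta_n)$. Replacing $H$ by its Taylor polynomial of degree $r$ adds an error $O((N/m)^{r+1})=O(n^{-3})$, which proves the lemma. $\square$

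*Proof of (4).* Apply Lemma A.5 with $n$ and with $2n$. The polynomial
$$z\mapsto\sum_{s=1}^r\bigl(a_s(2n)-a_s(n)\bigr)n^{-s}z^s$$
is $O(\eta_n)$ at all points $z=n/m$ with $2n\le m\le4n$. For large $n$, we can select $r+1$ of these points in $[1/4,1/2]$ whose mutual distances are bounded below independently of $n$. Lagrange interpolation gives
$$|a_s(2n)-a_s(n)|\le Cn^s\eta_n,\qquad1\le s\le r.$$
Since $\kappa<1/2$, the quantity $n^s\eta_n$ is a positive power of $n$. Summing along the powers of two, we obtain $|a_s(n)|\le Cn^s\eta_n$ for all large $n=2^j$. By Lemma A.5, $|\beta_m|\le C\eta_m$ for all large $m$. Therefore
$$|ER_m|=\sqrt m\,|\beta_m|\le Cm^{-\kappa+3\varepsilon}.$$
As $\varepsilon$ is arbitrarily small, (4) follows. Finally, (2)–(4) imply (5). $\square$
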